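\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\mul}{\mu_{\mathrm{lower}}}
\newcommand{\muu}{\mu_{\mathrm{upper}}}
\newcommand{\priv}{\mathrm{private}}

\title{Differentially Private Learning of Hawkes Processes:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghassemi et al.\ bounded the observation time needed to learn the background intensity $\mu$ and the excitation rate $\alpha$ of a Hawkes process, with and without differential privacy. Their argument rests on strong mixing and a Berry--Esseen theorem for dependent variables. We give an elementary proof that uses neither. Moving each cluster of events to one of its own points, chosen uniformly, shows that the bin counts are conditional expectations of independent variables. The inequalities of Jensen, Chebyshev and Chernoff then give both bounds, for the original estimators and with the original constants. We make explicit one hypothesis that the original proof uses tacitly: the variance of a bin count is at least one. It holds automatically when the requested precision is finer than the prior upper bound on $\mu$, and we show that both theorems are false without it.
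\end{abstract}

\section{Introduction}

Hawkes processes \cite{hawkes} model streams in which each event may trigger further events, as happens with infections, trades and posts. When such a stream records the activity of people, one person leaves a trace in a whole cluster of related events. A private estimator should hide the entire cluster, and one would like to know how long the stream must be observed for the estimator to remain accurate.

Ghassemi, Krea\v{c}i\'c, Dalmasso, Potluru, Balch and Veloso \cite{G} address this question for estimators built from the sample mean and sample variance of bin counts. Their main results are sample complexity bounds for a non-private estimator \cite[Theorem 1]{G} and for its private version \cite[Theorem 3]{G}. The difficulty in both is the dependence between bins. We remove it by a coupling. Our contributions are the following.
\begin{enumerate}
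\item We write the sample variance as the conditional expectation of an i.i.d.\ average, minus two small nonnegative terms. This proves the non-private bound (Section~\ref{sec:est}).
\item We prove the private bound, including its privacy guarantee. A single estimate controls the cluster sizes and the sensitivity, for all clusters at once (Section~\ref{sec:priv}).
\item We show that the printed statements fail for very sparse streams (Section~\ref{sec:sparse}). This is why our statements include the hypothesis that a bin count has variance at least one.
\end{enumerate}
Complete proofs are in the appendix. They use no result of \cite{G}.

\subsection{Related work}

The estimators, the privacy model and the two theorems are from \cite{G}, as is the plan of estimating two moments, inverting the moment equations and bounding the Laplace noise. Our contribution lies in the probabilistic estimates. For these, \cite{G} combines the mixing theorem of Cheysson and Lang \cite{CL} with the Berry--Esseen theorem of Tikhomirov \cite{Tik}. With $K$ bins, the resulting remainder is at least $K^{-1/2}$, although it is treated there as arbitrarily small. Our proof avoids this step. Zuo et al.\ \cite{Zuo} study a different privacy model, in which neighboring streams differ by one count in one bin.

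Estimating $\alpha$ from the variance-to-mean ratio goes back to Hardiman and Bouchaud \cite{HB}. The closest later analysis we know is by Herrera-Mar\'in \cite[Lemma 4.6]{HM}, who bounds the variance of the sample variance by a short cumulant computation. For precision $\xi$ and failure probability $\delta$, that bound and Chebyshev's inequality require $K$ of order $1/(\delta\xi^2)$. This does not recover the theorems of \cite{G}, where the term proportional to $1/\delta$ is only $1/(\delta\xi)$.

Several of our ingredients are classical. Bordenave and Torrisi \cite{BT} compare a cluster process asymptotically with the compound Poisson process that places each cluster at its root. Convex-type orderings of point processes are studied in \cite{BY}. Passing Chernoff bounds through Jensen's inequality is a device of Hoeffding \cite{Hoe}, and our truncation is that of Fuk and Nagaev \cite{FN}. The fixed-point bound on exponential moments of a cluster size is standard; see Leblanc \cite{Leb}, who also bounds exponential moments of linear statistics of Hawkes processes. We have not seen the uniform choice of a point in each cluster used to analyze the sample variance.

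\section{Preliminaries}\label{sec:prelim}

\paragraph{Hawkes processes.}
We consider the stationary process with intensity $\mu+\sum_{t_i<t}\alpha e^{-(t-t_i)}$. The learner knows bounds $0<\mul\le\mu\le\muu$ and $0<\alpha_{\mathrm{lower}}\le\alpha\le\alpha_{\mathrm{upper}}<1$. Write
\[
a=1-\alpha,\qquad a_*=1-\alpha_{\mathrm{upper}}.
\]
We use the representation of Hawkes and Oakes \cite{HO}. Roots arrive on $\mathbb R$ as a Poisson process of rate $\mu$. Every event independently has a Poisson$(\alpha)$ number of children, born after independent exponential delays of mean one. A \emph{cluster} is a root with all its descendants, and the Hawkes process is the union of the clusters.

The clusters form a Poisson process $\Pi$. Its intensity measure $\nu$ is the product of $\mu\,dt$, for the root, and the law of the cluster's shape. The size $W$ of a cluster has the Borel law $\P(W=k)=e^{-\alpha k}(\alpha k)^{k-1}/k!$. Its duration $D$ is at most the sum of its $W-1$ delays, so
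\begin{equation}\label{eq:D}
\E[D\mid W]\le W.
\end{equation}

\paragraph{Poisson processes.}
We use three textbook facts \cite{LP}. Independent marking and measurable mapping preserve the Poisson property. A sum $\sum_{\omega\in\Pi}f(\omega)$ with $f\ge0$ has log-moment generating function $\int(e^{\theta f}-1)\,d\nu$ and $j$th cumulant $\int f^j\,d\nu$, when these are finite. Finally, Mecke's formula states that $\E\sum_{\omega\in\Pi}f(\omega,\Pi\setminus\{\omega\})=\int\E f(\omega,\Pi)\,\nu(d\omega)$ for $f\ge0$.

\paragraph{Differential privacy.}
We use random differential privacy \cite{Hall} with the neighboring relation of \cite{G}, and we ask for all clusters to be protected simultaneously.

\begin{definition}
A mechanism $\mathfrak M$ is $(\gamma,\epsilon)$-random DP if the observed stream $S$ has the following property with probability at least $1-\gamma$. For every $S'$ obtained from $S$ by deleting one cluster, the laws of $\mathfrak M(S)$ and $\mathfrak M(S')$ are within a factor $e^\epsilon$ of each other on every measurable set.
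\end{definition}

\section{Estimating the parameters}\label{sec:est}

Divide $(0,T]$ into $K$ bins of length $\Delta$, and let $Y=(Y_1,\dots,Y_K)$ be the event counts. Put
\[
\eta=\E Y_i=\frac{\mu\Delta}{a},\qquad \sigma^2=\Var Y_i,\qquad \eta_4=\E(Y_i-\eta)^4,\qquad s^2=\frac{\mu\Delta}{a^3}.
\]
If $v_i(\omega)$ is the number of events of cluster $\omega$ in bin $i$, then $Y_i=\sum_{\omega\in\Pi}v_i(\omega)$. Since $v_i$ is a nonnegative integer, the cumulants $\kappa_j=\int v_i^j\,d\nu$ are nondecreasing in $j$. Hence
\begin{equation}\label{eq:cum}
\sigma^2\ge\eta,\qquad \eta_4-\sigma^2=3\sigma^4+\kappa_4-\kappa_2\ge3\sigma^4.
\end{equation}
In \cite{G}, $\eta_4$ denotes the centered fourth moment in the appendix and the raw one in the main text. The raw moment is larger because $\kappa_3\ge0$, so our theorems cover both readings.

Let $\hat\eta=\frac1K\sum_iY_i$ and $\hat\sigma^2=\frac1{K-1}\sum_i(Y_i-\hat\eta)^2$. The moment equations of \cite{G} define the estimates by
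\begin{equation}\label{eq:est}
F(\hat a)=\hat\sigma^2/\hat\eta,\qquad \hat\alpha=1-\hat a,\qquad \hat\mu=\hat a\hat\eta/\Delta,
\end{equation}
where, for $b>0$,
\begin{equation}\label{eq:F}
F(b)=\frac1{b^2}\Big(1-\frac{2(1-b)(1-e^{-b\Delta})}{b\Delta}+\frac{(1-b)^2(1-e^{-2b\Delta})}{2b\Delta}\Big).
\end{equation}
The appendix of \cite{G} works with $F(b)=b^{-2}$ instead. Everything below holds for either choice, and we never assume that $F(a)$ equals $\sigma^2/\eta$. If \eqref{eq:est} has no solution, we count the estimation as a failure.

\subsection{Sample complexity without privacy}

Let $\Phi$ be the standard normal distribution function and $\Psi=\Phi^{-1}$. We keep the names of the constants in \cite{G}:
\[
C_9=\max\Big\{\frac{8}{\mul a_*},\ 1+\frac{8\muu}{\mul a_*^2}+\frac4{3a_*}\Big\}.
\]

\begin{theorem}[{cf.\ \cite[Theorem 1]{G}}]\label{thm:np}
Let $0<\delta\le1$, and let
\begin{equation}\label{eq:setup}
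0<\xi<\frac{C_9\mul}{6},\qquad \Delta>\frac{4C_9\muu}{a_*^4\,\xi}.
\end{equation}
Suppose that $\sigma^2\ge1$ and
\begin{equation}\label{eq:T}
T\ge\frac{\sigma^2}{\xi}\max\Big\{\frac{C_9^2\Psi(1-\frac\delta8)^2}{\xi\Delta},\
\frac{9C_9^2\Psi(1-\frac\delta{16})^2(\eta_4-\sigma^2)}{\xi\Delta},\
3C_9\Psi(1-\tfrac\delta{16})^2,\ \frac{24C_9}{\delta}\Big\}.
\end{equation}
Then, with probability at least $1-\delta$, both $|\hat\alpha-\alpha|\le\xi$ and $|\hat\mu-\mu|\le\xi$.
\end{theorem}

\begin{proof}[Proof sketch]
Move all events of each cluster to one of them, chosen uniformly. The new counts $X_i$ are i.i.d.\ with variance $s^2$, and $Y_i=\E[X_i\mid\Pi]$. Therefore
\[
\sum_i(Y_i-\eta)^2=\E\Big[\sum_i(X_i-\eta)^2\Bigm|\Pi\Big]-R,\qquad R=\sum_i\Var(X_i\mid\Pi).
\]
By Jensen's inequality, the first term on the right obeys the Chernoff and Chebyshev bounds of an i.i.d.\ sum. The term $R$ counts pairs of related events separated by a bin boundary, and Chebyshev's inequality shows that it is small. So $\hat\sigma^2/\hat\eta$ is close to $s^2/\eta=a^{-2}$. The full proof is in Appendices~\ref{app:size}--\ref{app:np}.
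\end{proof}

\paragraph{Remark.}
The hypothesis $\sigma^2\ge1$ is not printed in \cite{G}. The proof there uses it when it bounds $\Var((Y_i-\eta)^2)=\eta_4-\sigma^4$ by $\sigma^2(\eta_4-\sigma^2)$, which is valid exactly when $\sigma^2\ge1$. By \eqref{eq:cum} and \eqref{eq:setup}, $\sigma^2\ge\mu\Delta>32\muu/\xi$. So the hypothesis is automatic whenever $\xi\le32\muu$.

\section{Private estimation of the parameters}\label{sec:priv}

Fix $\epsilon>0$ and $0<\gamma\le1$, and put
\[
C_1=\sqrt{\frac{1.1\,\muu}{a_*^3\gamma}},\qquad C_2=\frac3{a_*^2},\qquad A=C_1\sqrt\Delta,\qquad B=C_2\log T.
\]
The mechanism of \cite{G} adds independent centered Laplace variables to $\hat\eta$ and $\hat\sigma^2$, with respective scales
\begin{equation}\label{eq:noise}
\ell_1=\frac{B}{K\epsilon},\qquad \ell_2=\frac{B^2+2\frac K{K-1}AB^{3/2}}{K\epsilon}.
\end{equation}
Solving \eqref{eq:est} with the noisy values gives $\hat\alpha_\priv$ and $\hat\mu_\priv$.

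\paragraph{Sensitivity.}
These scales are justified by the next lemma, proved in Appendix~\ref{app:sens}.

\begin{lemma}\label{lem:sens}
Let $K\ge11$ and $\Delta\ge24a_*^{-4}$. With probability at least $1-8\mu/\sqrt T$, deleting any one cluster changes $\hat\eta$ by at most $B/K$ and $\hat\sigma^2$ by at most $(B^2+2AB^{3/2})/K$.
\end{lemma}

\subsection{Sample complexity with privacy}

\begin{theorem}[{cf.\ \cite[Theorem 3]{G}}]\label{thm:p}
Let $0<\delta\le1$, and assume \eqref{eq:setup} and $\sigma^2\ge1$. Suppose that $\Delta=c\log T$ and
\begin{align}
T&\ge\frac{C_9^2\muu}{a_*^3\xi^2}\max\Big\{\Psi(1-\tfrac\delta{16})^2,\ 9C_9^2\Psi(1-\tfrac\delta{32})^2(\eta_4-\sigma^2)\Big\},\label{eq:p1}\\
\frac T{\log T}&\ge\frac{c\,\muu}{a_*^3\xi}\max\Big\{3C_9\Psi(1-\tfrac\delta{32})^2,\ \frac{48C_9}\delta\Big\},\label{eq:p2}\\
\frac T{(\log T)^{5/2}}&>\frac{4\sqrt c\,C_1C_2^2C_9}{\epsilon\xi}\log\frac4\delta.\label{eq:p3}
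\end{align}
Then, with probability at least $1-\delta$, both $|\hat\alpha_\priv-\alpha|\le\xi$ and $|\hat\mu_\priv-\mu|\le\xi$. For $T\ge(e^2\mu/\gamma)^{5/2}$, the estimates are $(\gamma,2\epsilon)$-random DP.
\end{theorem}

The last condition on $T$ is the one under which \cite[Corollary 1]{G} calibrates the noise.

\begin{proof}[Proof sketch]
Conditions \eqref{eq:p1} and \eqref{eq:p2} let us repeat the non-private argument with $\delta/2$. That argument leaves room for a further error in each moment, and \eqref{eq:p3} keeps the noise within this room. Privacy follows from Lemma~\ref{lem:sens}. The full proof is in Appendix~\ref{app:p}.
\end{proof}

\subsection{Sparse streams}\label{sec:sparse}

When almost all bins are empty, one large cluster can dominate the sample variance. The noise permitted by \eqref{eq:p3} can also exceed the signal. Appendix~\ref{app:sparse} turns these observations into counterexamples.

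\begin{proposition}\label{prop:sparse}
Without the hypothesis $\sigma^2\ge1$, the guarantee for $\alpha$ is false in Theorem~\ref{thm:np}. It is also false in Theorem~\ref{thm:p}, even if \eqref{eq:T} is assumed as well.
\end{proposition}

\section{Conclusion and Discussion}

We have derived the bounds of \cite{G}, with the one correction above, from a coupling with independent counts. The exponential form of the kernel enters the proofs of the two theorems only through \eqref{eq:D}. They therefore hold for every delay density with mean at most one. Lemmas~\ref{lem:conc} and~\ref{lem:inv} do not assume $\sigma^2\ge1$, so they also give a non-private guarantee for sparse streams, with $K\min\{1,s^2\}$ as the effective number of bins.

\appendix
\section{Appendix}

\subsection{The size of a cluster}\label{app:size}

\begin{lemma}\label{lem:W}
The moments $m_j=\E W^j$ satisfy
\[
m_1=a^{-1},\quad m_2=a^{-3},\quad m_3\le a^{-7},\quad m_4\le5a^{-8},\quad m_5\le27a^{-10},\quad m_6\le237a^{-12}.
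\]
If $0\le y\le a$ and $\theta=ay-y^2/2$, then $\E e^{\theta W}\le1+y$.
\end{lemma}

\begin{proof}
We have $\alpha m_j=\sum_{k\ge1}\frac{k^{j+k-1}}{k!}(\alpha e^{-\alpha})^k$. Differentiating this power series gives $\frac d{d\alpha}(\alpha m_j)=a\,m_{j+1}$. Starting from $m_0=1$, the values of $a^{2j-1}m_j$ for $j=1,\dots,6$ are
\begin{gather*}
1,\qquad 1,\qquad 1+2\alpha,\qquad 1+8\alpha+6\alpha^2,\qquad 1+22\alpha+58\alpha^2+24\alpha^3,\\
1+52\alpha+328\alpha^2+444\alpha^3+120\alpha^4.
\end{gather*}
The moment bounds follow from $a^2(1+2\alpha)\le1$ and $a\alpha^k\le1/4$ for $k\ge1$.

Let $M_k$ be the moment generating function, at $\theta$, of the number of events in the first $k$ generations. Then $M_0=1$ and $M_{k+1}=e^{\theta+\alpha(M_k-1)}$. If $M_k\le1+y$, then $M_{k+1}\le e^{y-y^2/2}\le1+y$. Let $k\to\infty$.
\end{proof}

\subsection{Coupling with independent counts}

Given $\Pi$, choose one event uniformly from each cluster, independently, and call it the \emph{anchor}. Let $X_i$ be the total size of the clusters whose anchor is in bin $i$.

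\begin{lemma}\label{lem:couple}
The $X_i$ are i.i.d.\ compound Poisson variables with rate $\mu\Delta$ and jumps distributed as $W$. In particular, they have mean $\eta$ and variance $s^2$. Moreover, $\E[X_i\mid\Pi]=Y_i$, and $R=\sum_{i=1}^K\Var(X_i\mid\Pi)$ satisfies
\[
K(s^2-\sigma^2)=\E R\le\mu Km_3,\qquad \Var R\le\mu Km_5.
\]
\end{lemma}

\begin{proof}
Lebesgue measure is invariant under the shift from root to anchor. By marking and mapping, the pairs (anchor, size) thus form a Poisson process with intensity $\mu\,dt\otimes\mathrm{Law}(W)$. This gives the law of the $X_i$.

Given $\Pi$, a cluster adds $W$ to $X_i$ with probability $v_i/W$, and adds nothing otherwise. This contribution has mean $v_i$ and variance $v_i(W-v_i)$. Hence $\E[X_i\mid\Pi]=Y_i$ and
\[
R=\sum_{\omega\in\Pi}f(\omega),\qquad f=\sum_{i=1}^Kv_i(W-v_i)\le W^2.
\]
The law of total variance gives $\E R=K(s^2-\sigma^2)$.

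The term $v_i(W-v_i)$ counts ordered pairs of events of the cluster with the first inside bin $i$ and the second outside it. Fix the shape of the cluster and move its root $t$. A pair at distance $d\le D$ is counted for a set of $t$ of measure $\min\{d,\Delta\}$. So $\int f\,dt\le KW^2D$. By \eqref{eq:D},
\[
\E R=\int f\,d\nu\le\mu K\,\E[W^2D]\le\mu Km_3,\qquad
\Var R=\int f^2\,d\nu\le\mu K\,\E[W^4D]\le\mu Km_5.\qedhere
\]
\end{proof}

\subsection{Error bounds for the sample mean and variance}

\begin{lemma}\label{lem:lin}
Let $q\in[-1,1]^K$ and $V=\eta\|q\|_2^2$. For $t>0$,
\[
\P\Big(\Big|\sum_iq_i(Y_i-\eta)\Big|\ge t\Big)\le2\exp\Big(-\frac{a^2t^2}{2(V+t)}\Big).
\]
\end{lemma}

\begin{proof}
Take $y=at/(V+t)$ and $\theta=ay-y^2/2$. The power series of $\phi(x)=e^x-1-x$ shows that $\phi(q_ix)\le q_i^2\phi(x)$ for $x\ge0$. Jensen's inequality and Lemmas~\ref{lem:couple} and~\ref{lem:W} give
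\[
\log\E e^{\theta\sum_iq_i(Y_i-\eta)}\le\log\E e^{\theta\sum_iq_i(X_i-\eta)}
=\mu\Delta\sum_i\E\phi(q_i\theta W)\le\mu\Delta\|q\|_2^2\Big(y-\frac\theta a\Big)=\frac{Vy^2}2.
\]
So the upper tail is at most $e^{-\theta t+Vy^2/2}=e^{-a^2t^2/(2(V+t))}$. For the lower tail, replace $q$ by $-q$.
\end{proof}

In the next two lemmas, $\rho$ is a relative precision satisfying
\begin{equation}\label{eq:rho}
0<\rho\le1/6,\qquad \rho\Delta\ge4a^{-4}.
\end{equation}

\begin{lemma}\label{lem:conc}
Assume \eqref{eq:rho}, and put $r=a^3\rho$ and $n=K\min\{1,s^2\}$. The inequalities
\begin{equation}\label{eq:good}
|\hat\eta/\eta-1|\le\rho/2,\qquad|\hat\sigma^2/s^2-1|\le7\rho/2
\end{equation}
hold outside an event of probability at most $2e^{-nr^2/12}+2e^{-nr^2/24}+16/(nr)$.
\end{lemma}

\begin{proof}
We may assume $nr\ge16$, so $K\rho\ge16$. Apply Lemma~\ref{lem:lin} with all $q_i=1$ and $t=K\eta\rho/2$. As $\eta=a^2s^2$, the first inequality fails with probability at most $2\exp(-a^4Ks^2\rho^2/(8+4\rho))\le2e^{-nr^2/12}$.

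For the second, let $U_i=(X_i-\eta)^2/s^2$, which has mean one. A bar denotes an average over $i$. By Lemma~\ref{lem:couple},
\begin{equation}\label{eq:id}
\frac{K-1}K\cdot\frac{\hat\sigma^2}{s^2}=\E[\bar U\mid\Pi]-\frac R{Ks^2}-\frac{(\hat\eta-\eta)^2}{s^2}.
\end{equation}

\emph{First term.} Put $g=K/n=\max\{1,s^{-2}\}$. For $j\ge2$, the $j$th cumulant of $(X_i-\eta)/s$ is $\chi_j=a^3m_js^{2-j}$. By Lemma~\ref{lem:W},
\[
\E U_i^2=3+\chi_4\le8ga^{-6},\qquad
\E U_i^3=15+15\chi_4+10\chi_3^2+\chi_6\le360g^2a^{-9}.
\]
Let $\theta=\rho a^6/(12g)$, and split $U_i$ into $G_i=\min\{U_i,1/\theta\}$ and $H_i=(U_i-1/\theta)_+$. We have $|\theta(G_i-\E G_i)|\le1$, and $e^x\le1+x+\frac34x^2$ for $|x|\le1$. Jensen's inequality and independence give
\[
\E e^{\pm\theta K(\E[\bar G\mid\Pi]-\E G_1)}\le\big(\E e^{\pm\theta(G_1-\E G_1)}\big)^K\le e^{6K\theta^2ga^{-6}}=e^{K\theta\rho/2}.
\]
Hence $\P(|\E[\bar G\mid\Pi]-\E G_1|>\rho)\le2e^{-K\theta\rho/2}=2e^{-nr^2/24}$.

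For $x\ge0$ we have $(x-1)_+^2\le4x^3/27\le x^3/6$, so $\E H_1^2\le\theta\,\E U_1^3/6$. Conditional expectation does not increase variance. By Chebyshev's inequality,
\[
\P\big(|\E[\bar H\mid\Pi]-\E H_1|>\rho\big)\le\frac{\theta\,\E U_1^3}{6K\rho^2}\le\frac5{nr}.
\]
Outside these two events, $|\E[\bar U\mid\Pi]-1|\le2\rho$.

\emph{Second term.} Since $\mu=a^3s^2/\Delta$, Lemmas~\ref{lem:W} and~\ref{lem:couple} and \eqref{eq:rho} give
\begin{equation}\label{eq:bias}
1-\frac{\sigma^2}{s^2}=\E\frac R{Ks^2}\le\frac{a^3m_3}\Delta\le\frac\rho4,\qquad
\Var\frac R{Ks^2}\le\frac{a^3m_5}{Ks^2\Delta}\le\frac{7\rho^2}{nr}.
\end{equation}
So $R/(Ks^2)>5\rho/4$ with probability at most $7/(nr)$.

\emph{Third term.} We have $\E(\hat\eta-\eta)^2\le\Var\bar X=s^2/K$. By Markov's inequality, $(\hat\eta-\eta)^2/s^2>\rho/4$ with probability at most $4/(K\rho)\le4/(nr)$.

Outside all these events, the right side of \eqref{eq:id} lies in $[1-7\rho/2,\,1+2\rho]$. Finally, $K\rho\ge16$ implies $\frac K{K-1}(1+2\rho)\le1+3\rho$.
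\end{proof}

\subsection{Non-private estimates: proof of Theorem~\ref{thm:np}}\label{app:np}

\begin{lemma}\label{lem:inv}
Assume \eqref{eq:rho}, $|\tilde\eta/\eta-1|\le\rho$ and $|\tilde\sigma^2/s^2-1|\le4\rho$. Then \eqref{eq:est} with inputs $\tilde\eta,\tilde\sigma^2$ has a unique solution, and it satisfies $|\hat\alpha-\alpha|\le6\rho$ and $|\hat\mu-\mu|\le8\mu\rho$.
\end{lemma}

\begin{proof}
The function \eqref{eq:F} equals $\frac1\Delta\int_0^\Delta\big(e^{-bt}+\int_0^te^{-bu}du\big)^2dt$. So both choices of $F$ are positive, continuous and strictly decreasing. Both satisfy $|b^2F(b)-1|\le3/(b\Delta)$ for $0<b\le2$. Let $b_-=a(1-4\rho)\ge a/3$ and $b_+=a(1+6\rho)\le2$. Then
\[
a^2F(b_+)\le\frac{1+3\rho/4}{(1+6\rho)^2}\le\frac{1-4\rho}{1+\rho}\le\frac{a^2\tilde\sigma^2}{\tilde\eta}\le\frac{1+4\rho}{1-\rho}\le\frac{1-3\rho}{(1-4\rho)^2}\le a^2F(b_-).
\]
The second and fifth inequalities hold because, for $\rho\le1/6$,
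\begin{gather*}
(1+3\rho/4)(1+\rho)\le1+2\rho\le(1+6\rho)^2(1-4\rho),\\
(1+4\rho)(1-4\rho)^2\le1-4\rho\le(1-3\rho)(1-\rho).
\end{gather*}
Thus $\hat a$ exists, is unique and lies in $[b_-,b_+]$. It follows that $\hat\mu/\mu=(\hat a/a)(\tilde\eta/\eta)$ lies in $[1-5\rho,1+8\rho]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
Take $\rho=\xi/(C_9\mu)$. Then \eqref{eq:setup} implies \eqref{eq:rho}, and $r=\xi\Delta/(C_9s^2)$. Since $s^2\ge\sigma^2\ge1$, we have $n=K$. By \eqref{eq:bias}, $\sigma^2/s^2\ge23/24$. Put $z=\Psi(1-\delta/16)>3/2$. The fourth and second terms of \eqref{eq:T}, together with \eqref{eq:cum}, give
\[
Kr\ge\frac{24\sigma^2}{\delta s^2}\ge\frac{23}\delta,\qquad
Kr^2\ge\frac{9z^2\sigma^2(\eta_4-\sigma^2)}{s^4}\ge27\Big(\frac{23}{24}\Big)^2z^2\ge24z^2.
\]
The standard Gaussian tail bound gives
\[
\frac\delta{16}=1-\Phi(z)\ge\frac z{1+z^2}\cdot\frac{e^{-z^2/2}}{\sqrt{2\pi}}\ge\frac{e^{-z^2}}2.
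\]
The last step holds because $2ze^{z^2/2}/(1+z^2)$ is increasing and exceeds $\sqrt{2\pi}$ at $z=3/2$. By Lemma~\ref{lem:conc}, \eqref{eq:good} therefore fails with probability at most
\[
\frac{\delta^2}{32}+\frac\delta4+\frac{16\delta}{23}<\delta.
\]
When \eqref{eq:good} holds, Lemma~\ref{lem:inv} bounds the two errors by $6\rho$ and $8\mu\rho$. Both are at most $\xi$, because $C_9\ge8\max\{1,1/\mu\}$.
\end{proof}

\subsection{Sensitivity: proof of Lemma~\ref{lem:sens}}\label{app:sens}

\begin{proof}
Consider a cluster with count vector $v$ and $w=\sum_iv_i\ge1$ observed events. Let $Y'=Y-v$ be the counts without it, and put
\[
q_i=\frac K{K-1}\Big(\frac{v_i}w-\frac1K\Big),\qquad \zeta=\sum_iq_i(Y_i'-\eta).
\]
Then $\sum_iq_i=0$ and $|q_i|\le1$. Since $\sum_i(v_i-w/K)^2\le w^2(K-1)/K$, we also have $\|q\|_2^2\le K/(K-1)\le1.1$. Deleting the cluster changes $\hat\eta$ by $w/K$. It changes $\hat\sigma^2$ by
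\[
\frac1{K-1}\Big|2\sum_i\Big(v_i-\frac wK\Big)Y_i'+\sum_i\Big(v_i-\frac wK\Big)^2\Big|\le\frac{2w|\zeta|+w^2}K.
\]
Let $h=A\sqrt B$. Call the cluster \emph{good} if $w\le B$ and $|\zeta|\le h+B-w$, and \emph{bad} otherwise. A good cluster satisfies
\[
2w|\zeta|+w^2\le2Bh+2wB-w^2\le2AB^{3/2}+B^2.
\]
So it suffices to bound the expected number of bad clusters by $8\mu/\sqrt T$.

By Mecke's formula, we may fix the cluster, give $Y'$ the law of $Y$, and integrate over $\nu$. Suppose $w\le B$, and put $u=B-w$ and $t=h+u$. In Lemma~\ref{lem:lin} we have $V\le1.1\eta\le A^2$, so $t^2\ge h^2+tu\ge(V+t)u$. With $\theta=a^2/2$, the cluster is thus bad with probability at most $2e^{-\theta u}\le2e^{\theta(W-B)}$. The last bound holds trivially if $w>B$.

A cluster can meet $(0,T]$ only if its root is in $(-D,T]$. By \eqref{eq:D}, the expected number of bad clusters is at most
\[
\mu\,\E\big[(T+W)\min\{1,2e^{\theta(W-B)}\}\big].
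\]
Since $T\ge24a_*^{-4}$, we have $B\le3\sqrt{T/24}\,\log T\le T$. Also $\theta B\ge\frac32\log T\ge1$. The expression in brackets is therefore at most $4Te^{\theta(W-B)}$. Indeed, this is clear for $W\le T$, and for $W>T$ it follows from $T+W\le2T(1+\theta(W-B))$. Lemma~\ref{lem:W} with $y=a$ gives $\E e^{\theta W}\le2$. The expected number is thus at most $8\mu Te^{-\theta B}\le8\mu/\sqrt T$.
\end{proof}

\subsection{Private estimates: proof of Theorem~\ref{thm:p}}\label{app:p}

\begin{proof}
Again take $\rho=\xi/(C_9\mu)$. We have $\sigma^2\le s^2\le\muu\Delta/a_*^3$ and $C_9\ge1$. So \eqref{eq:p1} and \eqref{eq:p2} imply the second and fourth conditions in \eqref{eq:T}, with $\delta/2$ in place of $\delta$. The proof of Theorem~\ref{thm:np} used only these two. Hence \eqref{eq:good} holds with probability at least $1-\delta/2$, and $K\ge23/r\ge138$.

By \eqref{eq:setup}, $\Delta>24a_*^{-4}$. Thus $T>3000$ and $B\ge3\log T\ge16$. Also $A\ge s\ge1$. Condition \eqref{eq:p3} can be written as $T>4AB^2\log(4/\delta)/(\epsilon\mu\rho)$, so
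\[
\ell_1\le\ell_2\le\frac{2AB^2}{K\epsilon}<\frac{\rho\mu\Delta}{2\log(4/\delta)}.
\]
Each noise variable therefore exceeds $\rho\mu\Delta/2$ in absolute value with probability at most $\delta/4$. Since $\mu\Delta\le\eta\le s^2$, the noisy moments satisfy the hypotheses of Lemma~\ref{lem:inv} with probability at least $1-\delta$. As before, both errors are then at most $\xi$.

If $T\ge(e^2\mu/\gamma)^{5/2}$, then $8\mu/\sqrt T\le8e^{-2}T^{-1/10}\gamma\le\gamma$. By Lemma~\ref{lem:sens}, with probability at least $1-\gamma$, deleting any cluster shifts the two moments by at most $\epsilon\ell_1$ and $\epsilon\ell_2$. The joint density of the noisy moments then changes by a factor of at most $e^{2\epsilon}$ in either direction. The output is a function of the noisy moments, so it is $(\gamma,2\epsilon)$-random DP.
\end{proof}

\subsection{Sparse streams: proof of Proposition~\ref{prop:sparse}}\label{app:sparse}

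\begin{proof}
Take $\alpha=1/2$, $\alpha_{\mathrm{lower}}=1/4$, $\alpha_{\mathrm{upper}}=3/4$, $\mul=\mu/2$, $\muu=2\mu$ and $\xi=1/8$. For small $\mu$ we have $C_9=64/\mu$, and \eqref{eq:setup} reduces to $\Delta>2^{20}$. By Lemma~\ref{lem:couple} and Jensen's inequality, $\sigma^2\le8\mu\Delta$, and the centered and raw fourth moments of $Y_i$ are $O(\mu\Delta)$ when $\mu\Delta\le1$. Note that $0<F(b)\le b^{-2}<8$ for $|b-\frac12|\le\frac18$. So the estimate of $\alpha$ can be within $\xi$ only if the variance-to-mean ratio supplied to \eqref{eq:est} lies in $(0,8)$.

\emph{The non-private estimator.} Fix $\Delta=2^{21}$ and a small $\delta$. Put $L=2^{22}\log(8/\delta)$ and $k=\lceil9\sqrt L\rceil\le L$. Since $\Psi(1-x)^2\le2\log(1/x)$ for $x\le1/2$, the first lower bound on $T$ in \eqref{eq:T} is at most $L/\mu$. The other three stay bounded as $\mu\to0$. For small $\mu$ we can thus satisfy \eqref{eq:T} with $L\le\mu T\le2L$ and $K\ge9L$.

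Call a cluster a \emph{star} if its root is in the first half of one of the $K$ bins, and it consists only of the root and $k-1$ children born within unit time. The number of stars is Poisson with mean $\mu Tp/2$, where
\[
p=\frac{e^{-k/2}}{(k-1)!}\Big(\frac{1-e^{-1}}2\Big)^{k-1}.
\]
For large $L$ this mean lies in $[p,1]$, so there is exactly one star with probability at least $p/e$. The other clusters are independent of the stars and put on average at most $4L$ events in $(0,T]$. With probability at least $1/2$ they put at most $8L$ there. If both events occur, some bin holds at least $k$ events and the total count $N$ is at most $9L$. Then
\[
\hat\sigma^2/\hat\eta\ge k^2/N-N/K\ge8.
\]
The failure probability is therefore at least $p/(2e)=\exp(-O(\sqrt L\log L))$, uniformly in small $\mu$. This exceeds $\delta=8\exp(-2^{-22}L)$ if $\delta$ was chosen small enough.

\emph{The private estimator.} Take $\delta=\gamma=1/2$ and $c=1$. Let $\mu\to0$, with $T$ of order $\mu^{-3}$ and $T/\log T$ an integer. Then $\Delta\to\infty$ and $\mu\Delta\to0$. Conditions \eqref{eq:T}, \eqref{eq:p1} and \eqref{eq:p2} ask only that $T$ exceed a quantity that is $O(\mu^{-2}\Delta)$, so they hold for small $\mu$. Choose $\epsilon$ so that the left side of \eqref{eq:p3} is twice the right side. Then
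\[
\ell_2\ge\frac{B^2}{K\epsilon}=\frac{\xi\Delta}{8C_9A\log8},\qquad
\frac\eta{\ell_2}=O(A)=O(\sqrt{\mu\Delta}),\qquad \frac{\ell_1}{\ell_2}\le\frac1B.
\]
Given the stream and the noisy mean $\tilde\eta$, success requires the noisy variance to fall in an interval of length $8|\tilde\eta|$. Its conditional density is at most $1/(2\ell_2)$. So the probability of success is at most $4\E|\tilde\eta|/\ell_2\le4(\eta+\ell_1)/\ell_2$, which tends to zero.
\end{proof}

\end{document}
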